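# Near-Optimal Quantum Query Bounds for (1+ε)-Approximate k-Means and k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Given quantum query access to $n$ points in $\mathbb R^d$, a constant-factor approximation for $k$-means or $k$-median takes $\tilde\Theta(\sqrt{nk})$ queries. The cost of a $(1+\varepsilon)$-approximation has remained open. We show that it is $\tilde\Theta(\min\{n,\sqrt{nk}/\varepsilon\})$, whether the task is to output centers or only to estimate the optimal cost. This holds for $2\le k\le n/2$, $\varepsilon\le 1/10$, $d\ge C_0\log^2(k/\varepsilon)$ with a constant $C_0$, and data of polynomial aspect ratio. The algorithm works in every dimension. It samples $\tilde O(k/\varepsilon^2)$ points, fewer than a coreset needs in the worst case. The lower bound rests on a general criterion under which superposition queries to a table of independent samples do no better than reading the samples.

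## 1 Introduction

In Euclidean $(k,z)$-clustering, the input is a list $D$ of $n$ points in $\mathbb R^d$. The goal is a set $C$ of $k$ centers that minimizes

$$\operatorname{cost}(D,C)=\sum_{x\in D}\operatorname{dist}^z(x,C).$$

The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Write $\mathrm{OPT}$ for the minimum. We study two tasks:

- **Centers:** output $C$ with $\operatorname{cost}(D,C)\le(1+\varepsilon)\mathrm{OPT}$.
- **Value:** output a number in $(1\pm\varepsilon)\mathrm{OPT}$.

A query returns one data point. For $k\ge2$, a classical algorithm needs $\Omega(n)$ queries, since a single point can change the answer. Xue, Chen, Li and Jiang [XCLJ23] showed that quantum queries help. They construct a *coreset*, a weighted set that preserves the cost of every solution, with $\tilde O(\sqrt{nkd}/\varepsilon)$ queries to the data. After dimension reduction their bound is $\tilde O(\sqrt{nk}/\varepsilon^2)$. They also prove that the factor $\sqrt{nk}$ is necessary.

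Their bounds leave the role of the accuracy open. For $k$-means centers, the exponent of $1/\varepsilon$ lies between $1/6$ and $2$. For Value, their lower bound is only $\Omega(\sqrt{nk}+\sqrt{n/\varepsilon})$, and they suggest that the tasks may really differ in difficulty. A better algorithm also seems plausible, because the cost of any one solution can be estimated with $O(\sqrt{n/\varepsilon})$ queries [AGN24].

**Contributions.** We determine the complexity of both tasks, up to logarithmic factors, in all dimensions above a squared logarithm.

**Theorem 1.1** (from Theorems 3.2 and 5.1). *Fix $z\in[1,2]$. There is a constant $C_0$ such that, for $2\le k\le n/2$, $0<\varepsilon\le1/10$ and $d\ge C_0\log^2(k/\varepsilon)$, both Centers and Value have quantum query complexity*

$$\tilde\Theta\left(\min\left\{n,\ \sqrt{nk}/\varepsilon\right\}\right)$$

*on data of polynomial aspect ratio. The upper bound holds for every $d$. The lower bound holds for every fixed $z\ge1$.*

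| Reference | Type | Task | Queries |
|---|---|---|---|
| [XCLJ23] | Upper bound | Both | $\tilde O(\sqrt{nk}\,\varepsilon^{-1}\min\{\sqrt d,\varepsilon^{-1}\})$ |
| Theorem 3.2 | Upper bound, every $d$ | Both | $\tilde O(\sqrt{nk}/\varepsilon)$ |
| [XCLJ23] | Lower bound | Centers | $\Omega(\sqrt{nk}\,\varepsilon^{-1/(3z)})$ |
| [XCLJ23] | Lower bound | Value | $\Omega(\sqrt{nk}+\sqrt{n/\varepsilon})$ |
| Theorem 5.1 | Lower bound, $d\ge C_0\log^2(k/\varepsilon)$ | Both | $\tilde\Omega(\sqrt{nk}/\varepsilon)$ |
| Proposition 5.2 | Lower bound, every $d$ | Value | $\Omega(\sqrt{nk/\varepsilon})$ |

*Table 1: Quantum bounds for $z\in\{1,2\}$ and $2\le k\le n/2$. Every bound is capped at $n$.*

In these dimensions, estimating the optimum is therefore as hard as finding a solution, up to logarithmic factors. At accuracy $\sqrt{k/n}$, no polynomial speedup in queries remains, even for $k=2$. Since a coreset solves both tasks, the coreset algorithm of [XCLJ23] is also near-optimal in $\varepsilon$ when $d$ is polylogarithmic and above our threshold.

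Two ingredients may be useful elsewhere. First, $\tilde O(k/\varepsilon^2)$ sensitivity samples preserve every constant-factor solution that no single swap improves. Second, detecting a noisy parity of bias $\beta$ on sufficiently many bits takes $\tilde\Omega(1/\beta^2)$ quantum queries to a table of samples, however long the table is. Checking a known parity takes only $O(1/\beta)$.

**Techniques.** A quantum computer draws $t$ importance samples with $O(\sqrt{nt})$ queries, so we need $t=\tilde O(k/\varepsilon^2)$. This is below the worst-case size of coresets drawn from the input, which is $\tilde\Theta(k\varepsilon^{-2}\min\{k^{z/(z+2)},\varepsilon^{-z}\})$ [HLW24, HHLX26]. However, the solutions that force large coresets spend many centers on clusters that they serve from far away. Moving one such center onto a cluster improves them. We turn this observation into an inequality for all swap-stable solutions. The inequality tells us how many bits to spend on each center in a chaining argument.

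The lower bound has three parts.

1. We compare the compressed-oracle states of a null table and a planted table through the square root of their likelihood ratio. The error at each query has rank one, and it is small on average over the planted parity. This gives the factor $1/\varepsilon^2$.
2. We build a two-center instance whose near-optimal solutions are indexed by a hypercube. A few extra points then encode one parity equation. We link $\Theta(k)$ such instances along a low-density parity-check code, which gives the factor $k$.
3. We hide the $\tilde O(k/\varepsilon^2)$ informative points among $n$ positions. This multiplies the bound by about $\sqrt{n\varepsilon^2/k}$.

**Related work.** Other quantum algorithms accelerate Lloyd iterations [KLLP19, CDLT23] or $D^2$-sampling [SJ24], at costs that depend on data parameters.

Sensitivity sampling is due to [LS10, FL11]. Our chaining argument follows [CLSS22, HLW24], including the subtraction of the cost of a point's cluster center. Bansal et al. [BCP+24] obtain size $\tilde O(k/\varepsilon^2)$ for cost-stable $k$-means *instances*. We allow every instance and restrict the solutions instead. The closest classical result is the approximation-preserving coreset of Prabhu, Schwiegelshohn and Shyam [PSS26], of size $\tilde O(k/\varepsilon^3)$ for $k$-means. Drawing that many samples would cost $\tilde O(\sqrt{nk}/\varepsilon^{3/2})$ queries.

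Compressed oracles were introduced by Zhandry [Zha19] and extended to product distributions in [HM23]. Belovs [Bel19] determined the cost of distinguishing two fixed distributions, and Kayal et al. [KMSS26] derive quantum lower bounds from moment matching. Arunachalam and de Wolf [AW18] prove $\Omega(1/\varepsilon^2)$ bounds for learning from copies of quantum examples, a model that does not permit amplitude estimation. Parities of projection levels, which our gadget uses, also appear in the coreset lower bound of [HHLX26].

**Open questions.**

- What is the dependence on $\varepsilon$ in constant dimension?
- Does the upper bound extend to $z>2$?

## 2 Preliminaries

### 2.1 Notations

Data sets and center sets are multisets. For a weighted set $S$, the cost $\operatorname{cost}(S,C)$ is the weighted sum, and $\mathrm{OPT}(S)$ is its minimum over $k$ centers. We write $c(x)$ for the center nearest to $x$, with ties broken by a fixed rule.

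Constants may depend on $z$. The tilde hides factors polylogarithmic in $n$. As in [XCLJ23], nonzero distances between data points lie in $[1,\operatorname{poly}(n)]$ after scaling. This is what we mean by polynomial aspect ratio.

### 2.2 Quantum Queries

A list $(x_1,\dots,x_n)$ is accessed through the unitary $|i,u\rangle\mapsto|i,u\oplus x_i\rangle$. We count only calls to this unitary. Algorithms must succeed with probability at least $2/3$. We write $Q(F)$ for the query complexity of a partial function $F$.

### 2.3 Quantum Speedup

We use four known subroutines. Lemmas 2.1, 2.2 and 2.4 hold with failure probability $1/100$.

**Lemma 2.1** ([Ham22, Theorem 1]). *Given queries to a nonzero $p\in\mathbb R_{\ge0}^n$ and $t\le n$, one can draw $t$ independent indices with probabilities proportional to $p$ using $O(\sqrt{nt})$ queries.*

**Lemma 2.2** ([AGN24, Theorem 1.2]). *For $\varepsilon\ge1/n$, the sum of $n$ numbers in $[0,1]$ can be estimated within a factor $1\pm\varepsilon$ using $O(\sqrt{n/\varepsilon})$ queries.*

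**Lemma 2.3** ([XCLJ23, Lemma 3.7]). *With $\tilde O(\sqrt{nk})$ queries and success probability $5/6$, one can find $A\subseteq D$ with $|A|=O(k\log^2n)$ and $\operatorname{cost}(D,A)=O(\mathrm{OPT})$.*

**Lemma 2.4** ([XCLJ23, Theorem 4.2]). *Suppose each of $n$ items has a class in $[m]$, where $m\le n$, and a nonnegative $O(\log n)$-bit value. Then all $m$ class sums can be estimated within a factor $2$ using $\tilde O(\sqrt{nm})$ queries.*

## 3 Clustering from a Small Sample

Throughout this section, $1\le z\le2$. In particular $(u+v)^z\le2(u^z+v^z)$ for $u,v\ge0$.

**Definition 3.1.** Given a weighted set $S$ and a set $A$, a $k$-center solution $C$ is *stable* if

$$\operatorname{cost}(S,C-c+a)\ge\left(1-\tfrac1{2k}\right)\operatorname{cost}(S,C)\qquad\text{for all }c\in C,\ a\in A.$$

**Theorem 3.2.** *Fix $z\in[1,2]$ and a constant $\alpha\ge1$. In any dimension, on data of polynomial aspect ratio, a quantum algorithm with $\tilde O(\sqrt{nk}/\varepsilon)$ queries outputs a set $A$ of size $\tilde O(k)$ and a weighted set $S$ of size $\tilde O(k/\varepsilon^2)$. With probability at least $2/3$:*

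*(a) $\mathrm{OPT}(S)\le(1+\varepsilon)\mathrm{OPT}$;*

*(b) every stable $C$ with $\operatorname{cost}(S,C)\le\alpha\,\mathrm{OPT}(S)$ satisfies $|\operatorname{cost}(S,C)-\operatorname{cost}(D,C)|\le\varepsilon\,\mathrm{OPT}$.*

An optimal solution for $S$ is stable. Its cost on $D$ is therefore at most $(1+2\varepsilon)\mathrm{OPT}$, and $\mathrm{OPT}(S)\in(1\pm\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ gives the upper bound in Theorem 1.1.

**Remark 3.3.** It is not necessary to solve $S$ exactly. Any $\alpha$-approximate solution for $S$ becomes stable after $O(k)$ improving swaps, which take polynomial time and no queries. The result is an $\alpha(1+2\varepsilon)$-approximation for $D$. Up to logarithmic factors, this improves the size bound of [PSS26] from $k/\varepsilon^3$ to $k/\varepsilon^2$.

Given $A$, assign each $x\in D$ to a nearest point $a(x)\in A$, and put $r_x=\|x-a(x)\|$. Let $D_a$ be the cluster of $a$, discarding empty clusters. Put

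$$n_a=|D_a|,\qquad V_a=\sum_{x\in D_a}r_x^z,\qquad V=\sum_aV_a,\qquad m=\max\{k,|A|\}.$$

**Algorithm 1 (Sampling).**

1. Compute $A$ by Lemma 2.3.
2. Let $t$ be a large constant multiple of $m\varepsilon^{-2}\log^3n$. If $t\ge n$, read the data and return $S=D$.
3. Estimate all $n_a$ and $V_a$ within constant factors by Lemma 2.4. For $x\in D_a$, these estimates define a score
$$\pi_x=\Theta\left(\frac1{mn_a}+\frac{r_x^z+V_a/n_a}{V}\right).$$
Omit the second term if $V=0$.
4. Draw a multiset $S$ of $t$ independent points with probabilities proportional to $\pi_x$, by Lemma 2.1.
5. Give $x$ the weight $w_x=Z/(t\pi_x)$, where $Z=\sum_{x\in D}\pi_x$ is estimated by Lemma 2.2.

The algorithm makes $\tilde O(\sqrt{nk}/\varepsilon)$ queries. The error in $Z$ multiplies all weights by the same factor $1\pm\varepsilon$. This does not affect stability, so we analyze the exact weights, which are defined for every $x\in D$. Since $Z=O(1)$, every $x\in D_a$ satisfies

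$$w_x=O(mn_a/t),\qquad w_x\,(r_x^z+V_a/n_a)=O(V/t).\tag{1}$$

Put $\hat n_a=\sum_{x\in S\cap D_a}w_x$ and $\hat V_a=\sum_{x\in S\cap D_a}w_xr_x^z$. By (1) and Chernoff bounds, the event

$$\mathcal E:\qquad \hat n_a\in(1\pm\varepsilon)n_a\quad\text{and}\quad\hat V_a\le2V_a+V/m\quad\text{for all }a$$

has probability at least $1-n^{-2}$. If $V=0$, then $\mathcal E$ makes $S$ a coreset and we are done. So assume $V>0$.

### 3.1 The Structure of Stable Solutions

For a solution $C$, define

$$\ell_a=\operatorname{dist}(a,C),\qquad h_c=\operatorname{dist}(c,A),\qquad \Lambda_c=h_c^z\cdot\max\{w_x:x\in D,\ c(x)=c\}.$$

An empty maximum is $0$. Thus $\Lambda_c$ is large when $c$ is far from $A$ and serves a point of large sampling weight.

For $U\ge V$, call $C$ *$U$-tame* if

$$\sum_an_a\ell_a^z\le16U\qquad\text{and}\qquad\sum_{c\in C}\Lambda_c\le K_0\,\frac{mU}{t},\tag{2}$$

where $K_0$ is a sufficiently large constant. Tameness does not depend on which points are sampled.

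**Lemma 3.4.** *Suppose $\mathcal E$ holds and $U\ge V$. Then every stable $C$ with $\operatorname{cost}(S,C)\le U$ is $U$-tame.*

*Proof.* For $x\in D_a$ we have $\ell_a^z\le2(\operatorname{dist}^z(x,C)+r_x^z)$. Summing over $S$ gives $\sum_a\hat n_a\ell_a^z\le2(U+3V)$. This implies the first condition in (2).

Let $S_c$ be the sampled points served by $c$, and let $W_c$ be their total weight. Define

$$\Gamma_c=\frac Uk+\sum_{x\in S_c}w_x\left(\|x-c\|^z+r_x^z\right).$$

Then $\sum_c\Gamma_c\le5U$. Since $h_c\le\|x-c\|+r_x$, we also have $W_ch_c^z\le2\Gamma_c$.

Fix $x\in D_a$ with $c(x)=c$. Note that $h_c\le\|c-a\|\le\ell_a+2r_x$. If $\ell_a^z\le32(r_x^z+V_a/n_a)$, then (1) gives $w_xh_c^z=O(V/t)$.

Otherwise $\|c-a\|\le2\ell_a$ and $V_a\le n_a\ell_a^z/32$. Replace $c$ by $a$, and assign both $S\cap D_a$ and $S_c$ to $a$. The points of $S\cap D_a$ save at least

$$\hat n_a\ell_a^z/2-2\hat V_a\ \ge\ n_a\ell_a^z/8-2U/k.$$

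The other points of $S_c$ now pay at most $2\Gamma_c+8W_c\ell_a^z$. By stability the net saving is at most $U/(2k)$. Hence

$$n_a\ell_a^z/8\le5\Gamma_c+8W_c\ell_a^z.$$

Multiplying by $(h_c/\ell_a)^z\le4$ gives $n_ah_c^z/8\le20\Gamma_c+8W_ch_c^z\le36\Gamma_c$. By (1), $w_xh_c^z=O(m\Gamma_c/t)$.

The two cases together give $\Lambda_c=O((V+m\Gamma_c)/t)$. Summing over the $k\le m$ centers proves the second condition. ∎

### 3.2 Uniform Convergence

Define

$$f_C(x)=\operatorname{dist}^z(x,C)-\ell_{a(x)}^z,\qquad \operatorname{err}(C)=\sum_{x\in S}w_xf_C(x)-\sum_{x\in D}f_C(x).$$

**Lemma 3.5.** *Fix $U\ge V$. Then*

$$\mathbb E\sup_{C\ U\text{-tame}}|\operatorname{err}(C)|=O\left(U\sqrt{m/t}\,\log^{3/2}n\right).$$

*Moreover, every fixed $C$ with $\sum_an_a\ell_a^z\le16U$ has $\mathbb E[\operatorname{err}(C)^2]=O(U^2/t)$.*

The proof is in Appendix A.

*Proof of Theorem 3.2.* Condition on the success of the quantum subroutines, and take $U=V+2\alpha\,\mathrm{OPT}=O(\mathrm{OPT})$. For every $C$,

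$$\operatorname{cost}(S,C)-\operatorname{cost}(D,C)=\operatorname{err}(C)+\sum_a(\hat n_a-n_a)\ell_a^z.\tag{3}$$

Fix an optimal solution $C^*$ for $D$. It satisfies $\sum_an_a\ell_a^z\le2(\mathrm{OPT}+V)\le16U$. By Lemma 3.5 and Markov's inequality, with probability at least $0.97$ the event $\mathcal E$ holds and (3) is $O(\varepsilon\,\mathrm{OPT})$ in absolute value, both for $C^*$ and for all $U$-tame solutions.

Decrease $\varepsilon$ by a constant factor. The bound for $C^*$ then gives (a). Every solution in (b) consequently has cost at most $U$ on $S$, so it is tame by Lemma 3.4. This gives (b). The total failure probability is at most $1/6+0.06<1/3$. ∎

## 4 Quantum Queries to a Table of Samples

Let $\mu$ be a distribution with full support on a finite alphabet $\Sigma$. Let $\theta$ be a random parameter, and let $\mu_\theta=(1+g_\theta)\mu$ be probability distributions. An algorithm queries a table of $N$ independent samples, all drawn from $\mu$ or all drawn from the same $\mu_\theta$. For a multiset $X$ of symbols, define the log-likelihood ratio

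$$\mathcal L_\theta(X)=\sum_{s\in X}\ln(1+g_\theta(s)).$$

A quantum algorithm can search for unusual samples. We therefore ask that *every* small multiset in general position be uninformative about most $\theta$.

**Theorem 4.1.** *Let $T\ge1$ and $\xi\le1/10$, and suppose that $|\ln(1+g_\theta)|\le\xi$ everywhere. Fix a family of multisets, called generic, that contains $\emptyset$ and is closed under deletion. Assume:*

1. *$\mathbb E_\theta\,|\mathbb E_\mu[g_\theta f]|^2\le\gamma^2\,\mathbb E_\mu|f|^2$ for every $f:\Sigma\to\mathbb C$;*
2. *$\Pr_{s\sim\mu}[X+s\text{ is not generic}]\le p$ for every generic $X$ with $|X|\le T$;*
3. *$\Pr_\theta[|\mathcal L_\theta(X)|>\xi]\le p$ for every generic $X$ with $|X|\le T$.*

*Then, for every $N$, every quantum algorithm with $T$ queries satisfies*

$$\mathbb E_\theta\left|\Pr_{\mu_\theta^N}[\text{accept}]-\Pr_{\mu^N}[\text{accept}]\right|\le2\xi+3T\gamma+14T^2\sqrt p.$$

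The first assumption is a correlation bound of the kind used for statistical queries [BFJ+94]. It says that no single statistic detects many alternatives.

We apply the theorem to noisy parities. For $b\in\{-1,0,1\}$ and $\tau\in\mathbb F_2^q$, let $\mu_{b,\tau}$ be the distribution of $(u,\ell)\in\mathbb F_2^q\times\{\pm1\}$ in which $u$ is uniform and

$$\mathbb E[\ell\mid u]=b\beta(-1)^{\langle u,\tau\rangle}.$$

**Corollary 4.2.** *There are constants $c,c'>0$ for which the following holds. Let $0<\beta\le10^{-3}$ and $q\ge c'\log^2(1/\beta)$. Draw $\tau$ uniformly, and draw a table of any length from $\mu_{b,\tau}$. If an algorithm makes at most $c/(\beta^2\log(1/\beta))$ queries, then its acceptance probabilities for any two values of $b$ differ by at most $1/10$.*

Both proofs are in Appendix B.

## 5 Lower Bound

**Theorem 5.1.** *Fix $z\ge1$. There is a constant $C_0$ such that, for $2\le k\le n/2$, $0<\varepsilon\le1/10$ and $d\ge C_0\log^2(k/\varepsilon)$, both Value and Centers require*

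$$\frac{\min\{n,\sqrt{nk}/\varepsilon\}}{\log^{O(1)}(k/\varepsilon)}$$

*quantum queries, even on data of polynomial aspect ratio.*

A much simpler argument shows that $k$ and $1/\varepsilon$ multiply even on a line. It also covers the boundary cases of Theorem 5.1.

**Proposition 5.2.** *Fix $z\ge1$. For $2\le k\le n/2$, $0<\varepsilon\le1/10$ and every $d\ge1$, Value requires $\Omega(\min\{n,\sqrt{nk/\varepsilon}\})$ quantum queries.*

Both proofs are in Appendix C.

## References

- [AGN24] J. van Apeldoorn, S. Gribling, H. Nieuwboer. Basic quantum subroutines: finding multiple marked elements and summing numbers. *Quantum*, 2024. arXiv:2302.10244.
- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- [AMSS24] S. Apers, F. Magniez, S. Sen, D. Szabó. Quantum property testing in sparse directed graphs. Preprint, 2024.
- [AW18] S. Arunachalam, R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.
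- [BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
- [BCP+24] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, C. Schwiegelshohn. Sensitivity sampling for k-means: worst case and stability optimal coreset bounds. *FOCS*, 2024.
- [Bel19] A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- [BHK+11] G. Brassard, P. Høyer, K. Kalach, M. Kaplan, S. Laplante, L. Salvail. Merkle puzzles in a quantum world. *CRYPTO*, 2011.
- [BM12] P. Beame, W. Machmouchi. The quantum query complexity of AC⁰. *QIC*, 2012.
- [BOT02] A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
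- [CDLT23] A. Cornelissen, J. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.
- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. *STOC*, 2022.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- [Gal63] R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- [Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. *Phys. Rev. A*, 2022.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- [HLS07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.
- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. *STOC*, 2024.
- [HM23] Y. Hamoudi, F. Magniez. Quantum time–space tradeoff for finding multiple collision pairs. *ACM ToCT*, 2023.
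- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- [KLLP19] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. *NeurIPS*, 2019.
- [KMSS26] C. Kayal, F. Magniez, S. Sen, D. Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117.
- [LMR+11] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
- [LS10] M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- [NN19] S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.
- [PSS26] M. Prabhu, C. Schwiegelshohn, S. Shyam. Approximation preserving coresets. *ICML*, 2026. arXiv:2606.17316.
- [SJ24] P. Shah, R. Jaiswal. Quantum (inspired) D²-sampling with applications. arXiv:2405.13351.
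- [XCLJ23] Y. Xue, X. Chen, T. Li, S. H.-C. Jiang. Near-optimal quantum coreset construction algorithms for clustering. *ICML*, 2023. arXiv:2306.02826.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## A Further Proof Details for Uniform Convergence

We first describe a single center with few bits. The proof combines the perceptron argument with the nearest-point device used for terminal embeddings [NN19].

**Lemma A.1.** *Fix a set $Y$ of at most $2n$ points and a length $\eta>0$. Let $\operatorname{dist}(c,Y)\le h\le\operatorname{poly}(n)\,\eta$, and let $q\ge1$ be an integer. Then $O(q\log n)$ bits determine numbers $\tilde d(y)$ such that*

$$\|y-c\|\le\tilde d(y)\le\|y-c\|+8h/\sqrt q+2\eta\qquad\text{for all }y\in Y.$$

*Proof.* Let $y_0\in Y$ be nearest to $c$. Move $c$ toward $y_0$ by less than $\eta$, so that $s=\|c-y_0\|\le h$ is a multiple of $\eta$. The point $y_0$ remains nearest. Record $q$, $y_0$ and $s$. If $s=0$, these determine all distances to the moved center.

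Otherwise let $u=(c-y_0)/s$, and let $e_y=(y-y_0)/\|y-y_0\|$ for $y\ne y_0$. Start from $\tilde u=0$. While some $|\langle u-\tilde u,e_y\rangle|$ exceeds $1/\sqrt q$, add $\pm e_y/\sqrt q$ to $\tilde u$, with the sign of that inner product. Each step decreases $\|u-\tilde u\|^2$ by more than $1/q$. So there are at most $q$ steps, and we record them.

Replace $u$ by $\tilde u$ in the identity

$$\|y-c\|^2=\|y-y_0\|^2+s^2-2s\langle u,y-y_0\rangle.$$

Since $\|y-y_0\|\le2\|y-c\|$, the error is at most $4s\|y-c\|/\sqrt q$. The square root of the positive part therefore estimates $\|y-c\|$ within $4s/\sqrt q$. In both cases, adding $4s/\sqrt q+\eta$ gives the required upper estimate for the original center. ∎

*Proof of Lemma 3.5.* Put $R_x=\ell_{a(x)}+2r_x$. This bounds each of $r_x$, $\ell_{a(x)}$, $\operatorname{dist}(x,C)$ and $h_{c(x)}$. The first condition in (2) gives $\sum_{x\in D}R_x^z=O(U)$.

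Because $z\le2$, for $0\le s\le R$ we have

$$(R^{z-1}s)^2\le R^zs^z.\tag{4}$$

Also $|f_C(x)|\le zR_x^{z-1}r_x$. Combining these with (1),

$$w_xf_C(x)^2=O(R_x^z\,U/t).\tag{5}$$

The variable $\operatorname{err}(C)$ has mean zero and variance at most $\sum_{x\in D}w_xf_C(x)^2=O(U^2/t)$. This proves the second claim.

For the first claim, use symmetrization. The expectation is at most $2\,\mathbb E_S\mathbb E_\varsigma\sup_C|\langle\varsigma,v_C\rangle|$, where $\varsigma\in\{\pm1\}^t$ is uniform and $v_C=(w_xf_C(x))_{x\in S}$. Fix $S$, and put

$$\nu=1+\max_a\hat n_a/n_a,\qquad\varrho=U\sqrt{\nu/t}.$$

By (1) and (2), $\sum_{x\in S}w_xR_x^z=O(\nu U)$. Then (5) gives $\|v_C\|=O(\varrho)$.

We next cover the vectors $v_C$ at each scale $\lambda\in[1/n,1]$. Let $Y=S\cup A$ and $\eta=U^{1/z}n^{-10}$. Every center that serves a sampled point has $h_c=O(U^{1/z})$. Encode each such center by Lemma A.1, with

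$$q_c=\left\lceil\lambda^{-2}\left(1+t\Lambda_c/U\right)\right\rceil.$$

Also record each $\ell_a$, rounded to a multiple of $\eta$. By the second condition in (2), the whole description has $O(\lambda^{-2}m\log n)$ bits.

Estimate $\operatorname{dist}(x,C)$ by the minimum of the decoded distances. All of them are upper estimates, so the error is at most $8h_c/\sqrt{q_c}+2\eta$ for $c=c(x)$. The terms involving $\eta$ change each coordinate of $v_C$ by $O(w_xUn^{-10})=O(Un^{-9})$. Their total effect is $O(\lambda\varrho)$.

By (4) and $w_xh_c^z\le\Lambda_c$, the square of the remaining error in coordinate $x$ is at most a constant times

$$\frac{w_x^2R_x^{2z-2}h_c^2}{q_c}\ \le\ w_xR_x^z\cdot\frac{\Lambda_c}{q_c}\ \le\ w_xR_x^z\cdot\frac{\lambda^2U}{t}.$$

These squares sum to $O(\lambda^2\varrho^2)$. So the vectors $v_C$ have a cover of radius $O(\lambda\varrho)$ and size $\exp(O(\lambda^{-2}m\log n))$.

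Chain over the dyadic scales $\lambda$. By the maximal inequality for Rademacher sums, each of the $O(\log n)$ scales contributes $O(\varrho\sqrt{m\log n})$. The remainder below the last scale contributes $O(\sqrt t\,\varrho/n)$. Thus

$$\mathbb E_\varsigma\sup_C|\langle\varsigma,v_C\rangle|=O\left(U\sqrt{\nu m/t}\,\log^{3/2}n\right).$$

Finally, $\nu\le3$ on $\mathcal E$, and (1) gives $\nu=O(m)$ always. Hence $\mathbb E\sqrt\nu=O(1)$. ∎

## B Proofs for Tables of Samples

*Proof of Theorem 4.1.* We describe the compressed oracle, bound the weight of nongeneric databases, and then compare the null and planted runs.

**The compressed oracle.** Give each table cell a register with basis $\Sigma\cup\{\bot\}$. Define

$$|\mu\rangle=\sum_s\sqrt{\mu(s)}\,|s\rangle,\qquad|\zeta\rangle=|\mu\rangle-|\bot\rangle,\qquad R=I-|\zeta\rangle\langle\zeta|.$$

The reflection $R$ exchanges $|\mu\rangle$ and $|\bot\rangle$. Define $|\zeta_\theta\rangle$ and $R_\theta$ from $\mu_\theta$ in the same way.

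A random table is purified by $|\mu\rangle^{\otimes N}$. A query is then a unitary $O$ controlled on the standard basis of the addressed cell. We let it act trivially when that cell holds $\bot$. Conjugate the computation by $R^{\otimes N}$, which does not change the acceptance probability. The cells now start in $|\bot\rangle^{\otimes N}$, and a query becomes $\bar RO\bar R$, where $\bar R$ applies $R$ to the addressed cell. The planted run is identical, with $\bar R_\theta$ in place of $\bar R$.

The *database* of a basis state is the multiset of its non-$\bot$ entries. A query changes only the addressed cell, so every database that occurs has size at most $T$.

**Databases stay generic.** Decompose the space into blocks according to the address $i$ and the contents of all cells other than $i$. Let $X$ be the database of those other cells. The operator $\bar R$ preserves each block.

If $X$ is not generic, the block contains no generic database. If $X$ is generic, let $\Pi$ project onto the symbols $s$ for which $X+s$ is not generic. By assumption 2,

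$$\|\Pi R(I-\Pi)\|=\|\Pi\zeta\|\,\|(I-\Pi)\zeta\|\le\sqrt{2p}.$$

No other operation changes the database. Hence, at every moment of the null run, the nongeneric part of the state has norm at most $2T\sqrt{2p}$.

Let $\Pi_\theta$ project onto the blocks with $|\mathcal L_\theta(X)|>\xi$. By assumption 3 and closure under deletion, every state $\psi$ of the null run satisfies

$$\mathbb E_\theta\|\Pi_\theta\psi\|^2\le p+8T^2p\le9T^2p.\tag{6}$$

**Comparing the runs.** On one cell, let $M_\theta$ multiply $|s\rangle$ by $\sqrt{1+g_\theta(s)}$ and fix $|\bot\rangle$. Then $M_\theta|\zeta\rangle=|\zeta_\theta\rangle$, and therefore

$$R_\theta M_\theta-M_\theta R=|\zeta_\theta\rangle\langle\zeta|(I-M_\theta^2)=-|\zeta_\theta\rangle\langle G_\theta|,\qquad |G_\theta\rangle=\sum_s\sqrt{\mu(s)}\,g_\theta(s)|s\rangle.\tag{7}$$

Assumption 1 says that $\mathbb E_\theta|G_\theta\rangle\langle G_\theta|\preceq\gamma^2I$.

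Define a diagonal operator $W_\theta$ on all the cells. It multiplies a basis state by $e^{\lambda/2}$, where $\lambda$ is the log-likelihood ratio of its database, clipped to $[-2\xi,2\xi]$. The operator $W_\theta$ fixes the initial state. It commutes with $O$ and with the algorithm's own unitaries. Also $\|W_\theta\|\le e^\xi$ and $\|W_\theta-I\|\le2\xi$.

On a block with $|\mathcal L_\theta(X)|\le\xi$, no clipping occurs. There $W_\theta$ acts as $e^{\mathcal L_\theta(X)/2}M_\theta$, so (7) applies. On the other blocks we use $\|\bar R_\theta W_\theta-W_\theta\bar R\|\le2e^\xi$. A state $\psi$ of the null run does not depend on $\theta$. So (6), (7) and Jensen's inequality give

$$\mathbb E_\theta\|(\bar R_\theta W_\theta-W_\theta\bar R)\psi\|\le\sqrt2\,e^{\xi/2}\gamma+6e^\xi T\sqrt p.$$

Let $\phi$ and $\phi_\theta$ be the final states of the two runs. Telescoping over the $2T$ reflections yields

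$$\mathbb E_\theta\|\phi_\theta-W_\theta\phi\|\le3T\gamma+14T^2\sqrt p.$$

Finally, $\|W_\theta\phi-\phi\|\le2\xi$, and the acceptance probabilities differ by at most $\|\phi_\theta-\phi\|$. ∎

*Proof of Corollary 4.2.* We compare each $b\in\{\pm1\}$ with the uniform distribution $\mu$, which is the case $b=0$. Take

$$\xi=1/100,\qquad r=\lceil10\log_2(1/\beta)\rceil,\qquad p=\beta^{10},\qquad 1\le T\le\xi^2/(64r\beta^2).$$

The functions $\ell(-1)^{\langle u,\tau\rangle}$ are orthonormal. So assumption 1 holds with $\gamma=\beta2^{-q/2}\le\beta^3$.

Call a multiset generic if any $2r$ or fewer of its vectors $u$ are linearly independent. A fresh sample breaks this property with probability at most $(T+1)^{2r}2^{-q}$. For large $c'$ this is at most $p$, which gives assumption 2.

For a multiset $X$ of size at most $T$, put $Y=\sum_{(u,\ell)\in X}\ell(-1)^{\langle u,\tau\rangle}$. Since $\ln(1\pm\beta)=\pm\operatorname{artanh}\beta+\frac12\ln(1-\beta^2)$,

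$$|\mathcal L_\tau(X)|\le2\beta|Y|+T\beta^2\le2\beta|Y|+\xi/2.$$

If $X$ is generic, the terms of $Y$ are $2r$-wise independent uniform signs. Hence $\mathbb E_\tau Y^{2r}\le(2rT)^r$, and

$$\Pr_\tau\left[|Y|>\frac{\xi}{4\beta}\right]\le\left(\frac{32rT\beta^2}{\xi^2}\right)^r\le2^{-r}\le p.$$

This gives assumption 3. Since $T\le\beta^{-2}$, Theorem 4.1 bounds the difference from $b=0$ by $0.02+17\beta<1/20$. The triangle inequality completes the proof. ∎

## C Proofs of Quantum Lower Bounds

### C.1 Auxiliary Lemmas

Let $F$ be a two-valued partial function on strings over a finite alphabet. An *adversary matrix* for $F$ is a nonzero real symmetric matrix $\Gamma$, indexed by the domain of $F$, that vanishes on pairs with equal value. Let $\Gamma_i$ keep only the entries whose two strings differ at position $i$. Put $\operatorname{Adv}(F)=\max_\Gamma\|\Gamma\|/\max_i\|\Gamma_i\|$.

**Theorem C.1** ([HLS07, LMR+11]). *We have $Q(F)=\Theta(\operatorname{Adv}(F))$. If $F$ has $m$ binary inputs and $g$ is a two-valued partial function, then $Q(F\circ g^m)=\Omega(Q(F)Q(g))$.*

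Define $F^{[P]}$ by replacing each input symbol of $F$ with a block of $P$ cells. One cell holds the symbol, and the others are blank. The next lemma is the search composition theorem of [BHK+11]. We include a proof that covers partial functions.

**Lemma C.2.** *$Q(F^{[P]})=\Omega(\sqrt P\,Q(F))$.*

*Proof.* An input of $F^{[P]}$ consists of an input $x$ of $F$ and a position in each block. Let $\Pi$ be the $P\times P$ matrix with all entries $1/P$. Given an adversary matrix $\Gamma$ for $F$, set

$$\Gamma'=\sum_{x,y}\Gamma[x,y]\,|x\rangle\langle y|\otimes\bigotimes_i\left(\Pi+\mathbf 1[x_i=y_i]\,(I-\Pi)\right).$$

Expand the product along the orthogonal projections $\Pi$ and $I-\Pi$. This writes $\Gamma'$ as a direct sum. Each summand is $\Gamma$ restricted to the pairs that agree on some set of coordinates. Such a restriction keeps only diagonal blocks, so it cannot increase the norm. The empty set gives $\Gamma$ itself. Hence $\|\Gamma'\|=\|\Gamma\|$.

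Now keep only the pairs that differ in cell $j$ of block $i$. The terms with $x_i=y_i$ vanish. In the other terms, the $i$-th factor keeps only row $j$ and column $j$ of $\Pi$, so it has norm at most $2/\sqrt P$. The same decomposition in the remaining coordinates bounds the resulting norm by $2\|\Gamma_i\|/\sqrt P$. Apply Theorem C.1. ∎

Consider a multigraph on $[m]$ whose edges have colors $1,2,3$, together with a vector $b\in\{-1,0,1\}^m$. An *assignment* gives each vertex $a$ three signs $\sigma^a_1,\sigma^a_2,\sigma^a_3$. It violates an edge $aa'$ of color $j$ if $\sigma_j^a=\sigma_j^{a'}$. It violates a vertex $a$ if $b_a\sigma_1^a\sigma_2^a\sigma_3^a\ne1$.

The problem $\mathrm{Gap}_m$ has a fixed graph and input $b$. In a yes-instance, some assignment has no violations. In a no-instance, every assignment has at least $m/60$ violations. The following is a standard bounded-independence argument; compare [BOT02, AMSS24].

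**Lemma C.3.** *For all sufficiently large $m$ divisible by $6$, there is a graph of maximum degree $6$ for which $Q(\mathrm{Gap}_m)=\Omega(m)$ on inputs $b\in\{\pm1\}^m$.*

*Proof.* Gallager's $(3,6)$-regular codes have linear minimum distance [Gal63, Chapter 2]. That is, for a constant $c>0$, there are three partitions of $[m]$ into blocks of size $6$ such that every nonempty set meeting all blocks evenly has more than $cm$ elements. Join each block of the $j$-th partition by a path of color $j$.

An assignment that satisfies all edges has one free sign for each of the $m/2$ blocks. So the yes-instances form a coset $\mathcal K$ of a binary code of dimension at most $m/2$ and dual distance greater than $cm$. A uniform element of $\mathcal K$ is therefore $\lfloor cm\rfloor$-wise independent. By the polynomial method [BBC+01], fewer than $\lfloor cm\rfloor/2$ queries cannot distinguish it from a uniform string.

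Suppose an assignment has $v$ violations. Repairing the blocks that contain violated edges shows that $b$ is within Hamming distance $6v$ of $\mathcal K$. A uniform string is within distance $m/10$ of $\mathcal K$ with probability at most $2^{m/2}2^{0.47m}2^{-m}=o(1)$. So it is a no-instance with probability $1-o(1)$. ∎

For $m=1$ we use no edges and inputs $b\in\{0,1\}$. Then $b=1$ is a yes-instance, $b=0$ is a no-instance, and $Q(\mathrm{Gap}_1)=1$.

**Lemma C.4.** *A multigraph on $[m]$ of maximum degree $6$ has an embedding $a\mapsto o_a$ in dimension $O(\log(m+1))$ and of diameter $O(1)$ with the following properties. Here $o_e$ denotes the midpoint of an edge $e$.*

1. *Distinct vertices are at distance at least $100$.*
2. *Each $o_e$ is within $67$ of the endpoints of $e$, and at least $110$ from every other vertex.*
3. *Every ball of radius $70$ contains the midpoints of $O(1)$ edges.*

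*Proof.* Let $M$ be the adjacency matrix of the underlying simple graph. Take unit vectors with Gram matrix $I+M/7$, which is positive definite. Distinct vertices have squared distance at least $12/7$. A midpoint has squared distance $3/7$ to its endpoints, and at least $9/7$ to other vertices.

Call two edges *separated* if no endpoint of one equals or is adjacent to an endpoint of the other. Their midpoints have squared distance $8/7$.

Scale by $100$. Then apply a linear Johnson–Lindenstrauss map [JL84] that preserves distances among vertices and midpoints within $1\%$. Properties 1 and 2 follow, and separated midpoints are at least $105$ apart.

If a ball of radius $70$ contains $r$ pairwise separated midpoints, then $\binom r2105^2\le r^270^2$, so $r\le9$. Each edge is separated from all but $O(1)$ others. This gives property 3. ∎

### C.2 Proof of Proposition 5.2

The argument resembles the surjectivity lower bound of [BM12]. Let $T=\min\{\lfloor1/(5\varepsilon)\rfloor,\lfloor n/(2k)\rfloor\}$.

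Let $\mathcal X$ consist of the lists in which each of $1,\dots,k$ occurs exactly $T$ times and all other points are $0$. Two of these $k+1$ locations must share a center, so $\mathrm{OPT}\ge2T\cdot2^{-z}$.

Let $\mathcal Y$ consist of the lists obtained from $\mathcal X$ by changing one nonzero point to $0$. Put one center halfway between the depleted location and a nonzero neighbor, and put one center at every other location. This shows $\mathrm{OPT}\le(2T-1)2^{-z}$. Since $1/(2T)\ge2.5\varepsilon$, an algorithm for Value distinguishes the two sets.

Relate lists that differ in one position. A list in $\mathcal X$ has $kT$ partners, and a list in $\mathcal Y$ has at least $n/2$. Each list has at most one partner per position. The adversary method [Amb02] gives $\Omega(\sqrt{nkT})$. ∎

### C.3 A Two-Center Instance with a Hypercube of Solutions

Choose a large constant $C_1$, and then a large integer constant $C_2$. Set

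$$L=\lceil C_1\log^2(k/\varepsilon)\rceil,\qquad\delta=L^{-C_2},\qquad\beta=\varepsilon\delta^{-2z-10},\qquad N=\lceil\beta^{-2}\delta^{-9}\rceil.$$

Until Section C.6, assume $\varepsilon\ge\sqrt{k/n}$ and $\beta\le10^{-3}$. The notation $O^*$ hides powers of $L$ whose exponents do not depend on $C_2$. Any fixed positive power of $\delta$ absorbs these factors.

We work in dimension $d=2L$, with basis $e_0,\dots,e_{d-1}$. Adding zero coordinates does not change the optimum, so this covers all larger dimensions. We identify $\sigma\in\{\pm1\}^L$ with $\sum_{j=1}^L\sigma_je_j$.

Let $\rho=1/100$, and define

$$\psi(u)=\frac1{2d}\sum_{j=0}^{d-1}\sum_\pm\|u\pm\rho e_j\|^z.$$

This function is convex and even. For $\|u\|\le\rho/2$, Taylor's theorem gives

$$\psi(u)=\rho^z+\kappa\|u\|^2+O(\|u\|^3),\qquad\kappa=\tfrac z2\rho^{z-2}\left(1+\tfrac{z-2}d\right)=\Theta(1).\tag{8}$$

By convexity, there is a constant $c_0>0$ such that $\psi(u)\ge\rho^z+\frac\kappa2\min\{\|u\|,c_0\}^2$ for all $u$.

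The *frame* $\Phi$ has three parts:

- the *anchor* $-\delta e_0$, with any weight at least $\delta^{-4z-2}$;
- the *well*, consisting of the $2d$ points $\delta(e_0\pm\rho e_j)$, each with weight $\lceil z/(4d\kappa\delta^{z+1})\rceil$;
- the points $\pm e_1,\dots,\pm e_L$, each with weight $1$.

A center at $\delta(e_0+u)$ serves the well at cost $H\psi(u)$, where $H=z/(2\kappa\delta)+O(1)$. The anchor fixes one center. The well holds the other center loosely, and the light points pull it toward a corner of a cube.

The *window* $\mathcal W_\sigma$ consists of the pairs $\{c',c\}$ with

$$\|c'+\delta e_0\|\le\delta^4,\qquad c=\delta e_0+\delta^3v,\qquad\|v-\sigma\|\le\delta^{1/4}.\tag{9}$$

Let $F_0$ be the cost of $\Phi$ at $\{-\delta e_0,\ \delta e_0+\delta^3\sigma\}$. It depends neither on $\sigma$ nor on the anchor weight. Moreover, $F_0=H\rho^z+O(L)\le2H\rho^z$.

For a unit vector $y\perp e_0$ and $|t|=O(L)$, define the *probe* $p(y,t)=y-\frac12\delta^2t\,e_0$. Suppose a pair satisfies the first two conditions in (9), with $\|v\|=O(L)$. Put $s=\langle y,v\rangle$. Up to $O^*(\delta^4)$, the squared distances from the probe to $c'$ and $c$ are

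$$1+\delta^2-\delta^3t\qquad\text{and}\qquad1+\delta^2+\delta^3(t-2s).$$

With $K=(1+\delta^2)^{z/2}$, it follows that

$$\operatorname{dist}^z(p(y,t),\{c',c\})=K-\tfrac z2\delta^3\left(s+|s-t|\right)+O^*(\delta^4).\tag{10}$$

**Lemma C.5.** *Let $C$ be a set of centers, exactly $j$ of which lie within distance $10$ of the origin. Unless $j=2$ and those two centers lie in a window,*

$$\operatorname{cost}(\Phi,C)\ge F_0+\delta^4-2F_0(j-2).$$

*Proof.* For $j\ge3$ the right side is negative. For $j\le2$ it is at most $6F_0$.

If no center is within $\delta^4$ of the anchor, the cost is at least $\delta^{-2}\ge6F_0$. So assume there is such a center $c'$. Every well point is farther than $\delta$ from $c'$. If $j=1$, the cost is therefore at least $H\ge6F_0$.

Now let $j=2$, and suppose the cost is less than $F_0+\delta^4$. We show that the pair lies in a window.

Since $H2^{-z}\ge25F_0$, the second center $c$ is within $\delta/2$ of some well point. It therefore serves the whole well. Write $c=\delta e_0+\delta^3v$. Then $H\psi(\delta^2v)\le H\rho^z+O(L)$, which forces $\|\delta^2v\|\le c_0$. So the well costs at least $H\rho^z+\Omega(\delta^3\|v\|^2)$.

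The light points are the probes $p(\pm e_i,0)$. Whenever $\|v\|=O(L)$, equations (8) and (10) show that the well and the light points together cost

$$H\rho^z+2LK+z\delta^3\left(\tfrac12\|v\|^2-\sum_{i=1}^L|v_i|\right)+O^*(\delta^4).\tag{11}$$

The expression in parentheses equals $\frac12\min_\sigma\|v-\sigma\|^2-L/2$. Taking $v=\sigma$ shows that $F_0\le H\rho^z+2LK$.

For our pair, the triangle inequality shows that the light points cost at least $2LK-O(L)(\delta^3\|v\|+\delta^4)$. Add the lower bound for the well and compare with $F_0+\delta^4$. This gives $\|v\|=O(L)$, so (11) applies. Hence

$$F_0+\delta^4>F_0+\tfrac z2\delta^3\min_\sigma\|v-\sigma\|^2-O^*(\delta^4).$$

Thus $\min_\sigma\|v-\sigma\|^2=O^*(\delta)\le\delta^{1/2}$, and the pair lies in a window. ∎

### C.4 Encoding Noisy Parities

A *symbol* is a pair $(y,\ell)$ with $y\in\{\pm1\}^3\times\{-1,0,1\}^{L-3}$ and $\ell\in\{\pm1\}$. Put

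$$\chi_\sigma(y)=\prod_{j:\,y_j\ne0}y_j\sigma_j.$$

For $b\in\{-1,0,1\}$ and $\tau\in\{\pm1\}^{L-3}$, define a distribution $\nu_{b,\tau}$ on symbols. Each of the last $L-3$ coordinates of $y$ is nonzero independently with probability $1/2$. All nonzero coordinates have independent uniform signs. Finally, $\mathbb E[\ell\mid y]=b\beta\chi_{(1,1,1,\tau)}(y)$.

Orthogonality of characters gives $\mathbb E[\ell\chi_\sigma(y)]=\beta\, s_{b,\tau}(\sigma)$, where

$$s_{b,\tau}(\sigma)=b\,\sigma_1\sigma_2\sigma_3\cdot\mathbf 1[(\sigma_4,\dots,\sigma_L)=\tau].$$

We turn each symbol into a group of probes. Let $w$ be the support size of $y$, and define the unit vector $\hat y=(y+\sqrt{L-w}\,e_{L+1})/\sqrt L$. For an integer $i$, let $\phi(i)=\cos(\pi(w-i)/2)$ if $|i|\le L$, and let $\phi(i)=0$ otherwise. Then $\phi(\langle y,\sigma\rangle)=\chi_\sigma(y)$.

The second differences $\alpha_t=\phi(t+1)-2\phi(t)+\phi(t-1)$ are integers in $[-4,4]$, and they vanish for $|t|>L+1$. Summation by parts gives

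$$\sum_t\alpha_t=0,\qquad\sum_t\alpha_t|i-t|=2\phi(i)\quad\text{for every integer }i.\tag{12}$$

The group $G(y,\ell)$ contains $4+\ell\alpha_t$ copies of $p(\hat y,t/\sqrt L)$ for each integer $|t|\le L+1$. Every group has exactly $J=4(2L+3)$ points.

Define the baseline cost and the signal size by

$$h(C)=4\,\mathbb E_y\sum_{|t|\le L+1}\operatorname{dist}^z\left(p(\hat y,t/\sqrt L),C\right),\qquad\Delta=\frac{z\beta\delta^3}{\sqrt L}.$$

The function $h$ depends on neither $b$ nor $\tau$. It is $O(L)$ on the windows, and it is invariant under sign changes of the coordinates $1,\dots,L$.

Call a table $(\omega_1,\dots,\omega_N)$ of symbols *$(b,\tau)$-typical* if, for all $\sigma$ and all $C\in\mathcal W_\sigma$,

$$\left|\frac1N\sum_{i=1}^N\operatorname{cost}(G(\omega_i),C)-h(C)+\Delta\,s_{b,\tau}(\sigma)\right|\le\Delta\delta^{1/5}.\tag{13}$$

A typical table determines the integer-valued function $s_{b,\tau}$, and hence determines $b$. Fix any two values of $b$. Let $g$ be the partial function that maps a table typical for one of these values to that value.

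**Lemma C.6.** *$Q(g)=\Omega\left(1/(\beta^2\log(1/\beta))\right)$.*

*Proof.* Let $C\in\mathcal W_\sigma$. Then $\langle\hat y,v\rangle$ is within $\delta^{1/4}$ of $\langle y,\sigma\rangle/\sqrt L$. By (10) and (12),

$$\sum_t\alpha_t\operatorname{dist}^z\left(p(\hat y,t/\sqrt L),C\right)=-\frac{z\delta^3}{\sqrt L}\left(\chi_\sigma(y)+O^*(\delta^{1/4})\right).$$

The left side does not depend on $\ell$. Multiply it by $\mathbb E[\ell\mid y]$, which has absolute value at most $\beta$, and average over $y$. This gives

$$\mathbb E_{\omega\sim\nu_{b,\tau}}\operatorname{cost}(G(\omega),C)=h(C)-\Delta\left(s_{b,\tau}(\sigma)+O^*(\delta^{1/4})\right).$$

On the windows, the cost of a group is bounded by $O(L)$ and is $O(L)$-Lipschitz in the centers. The union of the windows has a net of radius $\beta\delta^4$ and size $\exp(O^*(\log(1/\delta)))$. By Hoeffding's inequality, the empirical average at a net point deviates by more than $\beta\delta^4$ with probability $\exp(-\Omega(1/(\delta L^2)))$. So a table drawn from $\nu_{b,\tau}$ is $(b,\tau)$-typical with probability at least $0.99$.

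It remains to relate $\nu_{b,\tau}$ to Corollary 4.2, with $q=L-3$ and signs identified with bits. Given a sample $(u,\ell')$ from $\mu_{b,\tau}$, let $u$ specify the support of the last $L-3$ coordinates of $y$. Choose the signs of $y$ uniformly, and put $\ell=\ell'\prod_{y_j\ne0}y_j$. Then $(y,\ell)$ has distribution $\nu_{b,\tau}$. An algorithm can draw these signs for all cells in advance, and simulate each query with two queries.

Thus an algorithm for $g$ separates the two values of $b$ with advantage at least $1/3-0.02>1/10$. Corollary 4.2 gives the bound. ∎

### C.5 Linking the Instances

Let $m=6\lfloor k/12\rfloor$ if this is large enough for Lemma C.3, and let $m=1$ otherwise. Then $2m\le k$ and $m=\Theta(k)$. Embed the graph of $\mathrm{Gap}_m$ by Lemma C.4 in the span of $e_{L+2},\dots,e_{d-1}$.

Suppose each vertex $a$ has a $(b_a,\tau_a)$-typical table. Form a data set from the following parts.

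- **Gadgets.** For each vertex $a$, take the frame with anchor weight $\lceil\delta^{-4z-2}\rceil$, and multiply all its weights by $N\delta^{-5}$. Add the $N$ groups of the table of $a$. Translate these points by $o_a$.
- **Links.** For each edge $e$ of color $j$, take $\lceil\beta N\rceil$ copies of each of the two points $o_e+\delta e_0\pm e_j$.
- **Remote points.** Take $k-2m$ points whose distances from each other and from the rest lie in $[n^3,n^5]$.
- **Filler.** Add copies of the anchor of gadget $1$ until there are $n$ points.

Integer weights are realized as multiplicities. The first three parts contain

$$O(mN\delta^{-4z-7})=O(k\varepsilon^{-2}\delta^4)\le n/2$$

points. The amount of filler does not depend on the tables.

Some solution has cost $O(n)$. An optimal solution therefore gives each remote point its own center, which serves nothing else. We may discard the remote points and work with $2m$ centers.

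**Lemma C.7.** *There is a number $Z=O(m\delta^{-6})$, independent of the tables, such that:*

- *if $b$ is a yes-instance of $\mathrm{Gap}_m$, then $\mathrm{OPT}/N\le Z+O(m\Delta\delta^{1/5})$;*
- *if $b$ is a no-instance, then $\mathrm{OPT}/N\ge Z+\Omega(m\Delta)$.*

*Proof.* Divide all costs by $N$, and use local coordinates in each gadget. Let $\Phi_a$ be the frame of gadget $a$, with the filler counted in the anchor weight of $\Phi_1$. Define

$$B_a=\min_{C\in\mathcal W_\sigma}\left(\delta^{-5}\operatorname{cost}(\Phi_a,C)+h(C)\right).$$

Sign changes preserve both terms and permute the windows transitively. So $B_a$ is exactly the same for every $\sigma$. Also $B_a\le\delta^{-5}F_0+O(L)$.

Consider an edge $e=aa'$ of color $j$, and suppose its two gadgets have pairs in $\mathcal W_{\sigma^a}$ and $\mathcal W_{\sigma^{a'}}$. Put $R_e^2=\|o_e-o_a\|^2+1=\Theta(1)$. The squared distance from the link point $o_e+\delta e_0\pm e_j$ to the center in the well of $a$ is

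$$R_e^2\mp2\delta^3\sigma^a_j+O(\delta^{13/4}),$$

and similarly for $a'$. Its squared distance to either anchor center is at least $R_e^2+3\delta^2$. The total cost of the link with respect to these four centers is therefore

$$\frac{\lceil\beta N\rceil}N\left(2R_e^z-zR_e^{z-2}\delta^3\left|\sigma_j^a-\sigma_j^{a'}\right|+O(\delta^{13/4})\right).\tag{14}$$

Let $Z_e=O(1)$ be the main term of (14) when the two signs differ. Equal signs increase the main term by $\Omega(\Delta)$. The error term is at most $\Delta\delta^{1/5}$. Set

$$Z=\sum_a(B_a-\Delta)+\sum_eZ_e.$$

*Yes-instances.* Take an assignment with no violations, and extend it by $(\sigma^a_4,\dots,\sigma^a_L)=\tau_a$. In gadget $a$, use a pair in $\mathcal W_{\sigma^a}$ that attains $B_a$. Equations (13) and (14) give the stated bound.

*No-instances.* Take any $2m$ centers. Call gadget $a$ *good* if exactly two centers lie within distance $10$ of $o_a$, and they lie in a window $\mathcal W_{\sigma^a}$. These two centers then serve the whole gadget. Let $u$ be the number of bad gadgets. Exactly $2u$ centers do not belong to good gadgets.

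The balls of radius $10$ are disjoint, so those of the bad gadgets contain at most $2u$ centers. Sum Lemma C.5 over the bad gadgets. Their total cost is at least

$$\delta^{-5}u(F_0+\delta^4)\ \ge\ \sum_{a\text{ bad}}B_a+u\left(\delta^{-1}-O(L)\right).$$

Call an edge *intact* if both its gadgets are good and their centers serve its link points. Suppose both gadgets are good but the edge is not intact. Then another center lies within $70$ of $o_e$. By property 2 of Lemma C.4, it belongs to no good gadget. By property 3, each such center affects $O(1)$ edges. So only $O(u)$ edges are not intact, and each of them costs at least $0\ge Z_e-O(1)$.

Give the bad gadgets arbitrary signs. The resulting assignment has at least $m/60$ violations, and all but $O(u)$ of them occur at good vertices or intact edges. A violated good vertex has $s_{b_a,\tau_a}(\sigma^a)\le0$. By (13) and (14), each such violation adds $\Omega(\Delta)$ to the cost. The total is therefore at least

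$$Z+\Omega(\Delta)\left(\frac m{60}-O(u)\right)+u\left(\delta^{-1}-O(L)\right)-O(m\Delta\delta^{1/5})\ \ge\ Z+\Omega(m\Delta).\qquad∎$$

### C.6 Proof of Theorem 5.1

**Objective function estimation.** The target bound is $\sqrt{nk}/\max\{\varepsilon,\sqrt{k/n}\}$, up to logarithmic factors. Proposition 5.2 gives $\Omega(\sqrt{nk})$, which suffices if $\sqrt{k/n}>1/10$. Otherwise, replace $\varepsilon$ by $\max\{\varepsilon,\sqrt{k/n}\}$, which only makes the task easier. If now $\beta>10^{-3}$, then $1/\varepsilon\le\log^{O(1)}(k/\varepsilon)$, and $\Omega(\sqrt{nk})$ again suffices. So the assumptions of Section C.3 hold.

Let $P=\lfloor n/(2mNJ)\rfloor\ge1$. We reduce $(\mathrm{Gap}_m\circ g^m)^{[P]}$ to Value. Reserve $J$ data positions for each of its $mNP$ cells. A cell that holds a symbol supplies the corresponding group, translated to its gadget. A blank cell supplies $J$ filler points. The other positions hold the frames, links, remote points and remaining filler, none of which depends on the input. This is the data set of Section C.5, and a query to it takes two queries to the input.

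By Lemma C.7, the optima in the two cases differ by a factor of at least

$$1+\Omega(\Delta\delta^6)\ \ge\ 1+\beta\delta^{10}\ \ge\ 1+4\varepsilon.$$

Round all coordinates to multiples of $n^{-10}$. This makes the aspect ratio polynomial and changes the optimum by $O(n^{-8})$, while the gap is $\Omega(Nm\Delta)\ge1$. Hence an algorithm for Value distinguishes the two cases. By Theorem C.1 and Lemmas C.2, C.3 and C.6, it needs

$$\Omega\left(m\cdot\frac1{\beta^2\log(1/\beta)}\cdot\sqrt P\right)=\Omega\left(\frac{\sqrt{nm}\,\delta^5}{\beta}\right)=\Omega\left(\frac{\sqrt{nk}}{\varepsilon}\,\delta^{2z+15}\right)$$

queries. Since $1/\delta=\log^{O(1)}(k/\varepsilon)$, this proves the bound for Value.

**Center set output.** Let $x_i=i$ on an unknown set of $k-1$ indices, and let $x_i=0$ elsewhere. The optimum is zero, so a valid solution reveals the set. Finding $k-1$ marked items takes $\Omega(\sqrt{nk})$ queries, by the adversary method [Amb02]. As above, we may therefore assume $\sqrt{k/n}\le\varepsilon\le1/30$.

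Run an algorithm for Centers three times. Estimate the cost of each output by Lemma 2.2, and return the smallest estimate. With probability at least $2/3$, it lies in $(1\pm3\varepsilon)\mathrm{OPT}$. If Centers takes $T$ queries, the bound for Value gives

$$3T+O\left(\sqrt{n/\varepsilon}\right)\ \ge\ \frac{\sqrt{nk}}{\varepsilon\log^{O(1)}(k/\varepsilon)}.$$

When $k/\varepsilon$ exceeds a large constant, the second term on the left is at most half of the right side, and the theorem follows. When $k/\varepsilon$ is bounded, the bound $\Omega(\sqrt{nk})$ suffices. ∎
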